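# How Many Linear Statistics Are Needed to Localize a Bicluster in a Large Noisy Matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of locating a $k\times k$ bicluster of known strength $\beta$ in an $n\times n$ matrix with $\mathcal N(0,\sigma^2)$ noise, when the matrix is read only through weighted sums of its entries. The weights are arbitrary and may be chosen adaptively, and computation is unlimited. Row/column averaging uses $2n$ such sums, while the minimax optimal scan uses all $n^2$ entries. Assuming $n^\varepsilon\le k\le n^{1-\varepsilon}$ and $\beta^2\ge32\sigma^2k\log n$, we obtain three results.

1. Near the minimax scaling, that is for $\beta^2\le\sigma^2kn^{o(1)}$, the number of sums that is necessary and sufficient is $(16+o(1))\,\sigma^4n^2k^2\log^2(n/k)/\beta^4$. Scanning a random square block and then extending the answer is optimal, including the constant.
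2. For every $\beta^2\le(1/e-\varepsilon)\sigma^2n$, the number is $(\sigma^2n^2/\beta^2)\max(1,\sigma^2k^2/\beta^2)$ up to a factor $n^{o(1)}$.
3. For $\beta^2\ge(1/e+\varepsilon)\sigma^2n$, a variant of message passing needs only $O(n)$ sums. When $k\ge n^{1/2+\varepsilon}$, the number of sums therefore drops from $k^{2-o(1)}$ to $O(n)$ at $\beta=\sigma\sqrt{n/e}$.

## 1 Introduction

A bicluster is a set of rows together with a set of columns on which a data matrix behaves unusually, such as a group of genes that are active under a group of conditions. Kolar, Balakrishnan, Rinaldo and Singh [14] studied when a bicluster can be located. We use the square version of their model,
$$\mathbf A=\beta\,\mathbf u\mathbf v^\top+\boldsymbol\Delta\in\mathbb R^{n\times n}. \tag{1}$$
The entries of $\boldsymbol\Delta$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $\mathbf u,\mathbf v$ are the normalized indicator vectors of unknown sets $K_1,K_2\subset[n]$ of size $k$. The goal is to recover $(K_1,K_2)$. We take $\beta$, $\sigma$ and $k$ to be known.

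It is shown in [14] that the minimax scaling is $\beta\asymp\sigma\sqrt{k\log n}$, and that an exhaustive scan attains it. Element-wise thresholding succeeds at $\sigma k\sqrt{\log n}$. For large biclusters, row/column averaging succeeds at $\sigma\sqrt{n\log n}$.

These procedures also differ in how much they extract from the matrix. The scan and thresholding read $n^2$ numbers, and averaging reads $2n$. One could try to improve averaging by using more averages, by reweighting them, or by concentrating on rows and columns that look promising. We ask how far any such improvement can go.

An **$m$-sum procedure** chooses matrices $W_1,\dots,W_m\in\mathbb R^{n\times n}$ and observes
$$y_t=\langle W_t,\mathbf A\rangle=\operatorname{tr}W_t^\top\mathbf A$$
exactly. Each $W_t$ may be any measurable function of $y_1,\dots,y_{t-1}$ and of independent randomness. The procedure then outputs two sets $\widehat K_1,\widehat K_2$ of size $k$. Reading an entry costs one sum, as does scoring a candidate submatrix. Multiplying $\mathbf A$ by a vector costs $n$ sums.

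Throughout, $\varepsilon>0$ is fixed, $n\to\infty$, and
$$n^\varepsilon\le k\le n^{1-\varepsilon},\qquad \beta^2\ge32\sigma^2k\log n. \tag{2}$$
The second condition is essentially the one under which [14, Theorem 2] guarantees that the full scan succeeds. The key quantity is
$$m_\star=\Big\lceil\frac{\beta}{\sigma k}\Big\rceil^2\left(\frac{4\sigma^2nk\log(n/k)}{\beta^2}\right)^2. \tag{3}$$
The following table summarizes the results under (2).

| Signal | Near minimax | Subcritical | Supercritical |
|---|---|---|---|
| Number of sums | $(1+o(1))\,m_\star$ | $m_\star e^{-O(\sqrt{\log n})}$ to $(1+o(1))\,m_\star$ | at most $O(n)$ |
| | Theorems 1 and 3 | Theorems 2 and 3 | Theorem 4 |

The three ranges are:

1. Near minimax: $\beta^2\le\sigma^2kn^{o(1)}$.
2. Subcritical: $\beta^2\le(1/e-\varepsilon)\sigma^2n$.
3. Supercritical: $\beta^2\ge(1/e+\varepsilon)\sigma^2n$.

These results have two consequences for the procedures of [14]. First, a procedure that works within a constant factor of the minimax scaling needs a constant fraction of $n^2$ sums, and we find that fraction exactly. Second, consider the biclusters with $k\ge n^{1/2+\varepsilon}$, for which averaging was proposed. Its requirement $4\sigma\sqrt{n\log n}$ can be lowered to $\sigma\sqrt{(1/e+\varepsilon)n}$ with $O(n)$ sums. Lowering it to $\sigma\sqrt{(1/e-\varepsilon)n}$ takes polynomially more sums.

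### 1.1 Related work

When the whole matrix is available, sharp thresholds for localization are known [5, 10]. Evidence that efficient procedures cannot reach them comes from reductions from planted clique [4, 6, 16]. The constant $1/e$ was found for message passing by Deshpande and Montanari [8] and by Hajek, Wu and Xu [11]. It is also a barrier for low-degree polynomial estimators [21]. In dense models, message passing is optimal among first-order methods with a bounded number of iterations [7]. Our lower bounds use no hardness assumption, and they restrict neither the number of rounds nor the computation between rounds.

The closest work concerns query complexity. Rácz and Schiffer [18] showed that $\widetilde\Theta(n^2/k^2)$ probes of single entries are needed to detect a planted clique. Huleihel, Mazumdar and Pal [12] treated detection with entry probes for general distributions. Their bounds have the order of $m_\star$ when $\beta\le\sigma k$, and for weak Gaussian signals their upper and lower constants differ by a factor of four.

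For general linear queries, Rashtchian, Woodruff, Ye and Zhu [19] proved an $\widetilde\Omega(n^2/k^4)$ lower bound for planted cliques and bicliques with $k=o(\sqrt n)$. They left open the gap to $\widetilde O(n^2/k^2)$. The Gaussian counterpart of their setting is $\beta=\sigma k$, where Theorem 2 gives $n^{2-o(1)}/k^2$ for localization.

For dense spikes there are lower bounds on non-adaptive sketches [15], on matrix-vector products [20], and on rounds of adaptive linear queries [13]. As in [13, 20], we track the projection of the signal onto the span of the queries. A recent preprint [22] simulates $o(n^2)$ linear queries to a pure-noise Gaussian matrix by $o(n)$ matrix-vector products. In compressive localization [1], each measurement carries fresh noise, whereas here all sums are taken from one fixed matrix.

Section 2 states the lower bounds. Section 3 gives a matching combinatorial procedure, and Section 4 gives an efficient procedure for the supercritical range. Section 5 discusses what remains open. The proofs are in the Appendix.

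## 2 Lower bounds

For the lower bounds, $K_1$ and $K_2$ are independent and uniformly distributed. We say that a sequence of procedures **fails completely** if
$$\mathbb E\big[|\widehat K_1\cap K_1|+|\widehat K_2\cap K_2|\big]=o(k).$$
In particular, its worst-case probability of error then tends to one.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c=c(\varepsilon,\eta)>0$ with the following property. If (2) holds, $\beta^2\le\sigma^2kn^c$ and $m\le(1-\eta)m_\star$, then every $m$-sum procedure fails completely.*

The constant has a simple interpretation. Put $\mu=\beta/(\sigma k)$. A block that meets the bicluster in $h$ rows and $h$ columns provides about $\mu^2h^2/2$ nats of evidence, while naming those rows and columns takes about $2h\log(n/k)$ nats. The two balance at $h=4\log(n/k)/\mu^2$, and a random block with this intersection has $m_\star$ entries.

The difficulty is that an adaptive procedure might steer its queries toward the bicluster before it can identify any part of it. To rule this out, we stop the experiment just before the queries capture the critical amount of signal. We show that the posterior is then still diffuse. We then show that, with a diffuse posterior, no subspace captures appreciably more signal than a random subspace of the same dimension.

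**Theorem 2.** *If (2) holds, $\beta^2\le(1/e-\varepsilon)\sigma^2n$ and $m\le m_\star e^{-41\sqrt{\log n}}$, then every $m$-sum procedure fails completely.*

This theorem has a separate proof. Call a row heavy if the queries would give it a signal-to-noise ratio above one were $K_2$ known, and define heavy columns symmetrically. We show that heavy rows cannot become numerous before heavy columns do, and conversely, so neither do. The number $e$ enters as the second moment of a Gaussian likelihood ratio at signal-to-noise ratio one.

In particular, in the subcritical range, any method that accesses $\mathbf A$ only through products with vectors needs at least $k^2/n^{1+o(1)}$ products.

## 3 Optimal combinatorial procedure

The matching procedure subsamples and scans, as in [12, 18]. When single entries carry a strong signal, it first pools them. A *normalized sum* is a sum of $r$ entries divided by $\sigma\sqrt r$. Fix $\delta\in(0,1/4]$ and put
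$$\mu=\frac\beta{\sigma k},\quad \rho=\frac kn,\quad L=\log\frac1\rho,\quad g=\lceil\mu\rceil,\quad h=\Big\lceil\frac{4(1+\delta)Lg^2}{\mu^2}\Big\rceil,\quad N=\Big\lceil\frac{(1+\delta)h}{g\rho}\Big\rceil.$$

1. Draw $N$ disjoint random groups of $g$ rows, with union $I$, and $N$ such groups of columns, with union $J$. Form the $N\times N$ matrix of normalized block sums and find its $h\times h$ submatrix of largest sum. Let $\widehat J$ be the union of the selected column groups.
2. Let $\widehat I$ consist of the rows outside $I$ whose normalized sum over $\widehat J$ exceeds $\frac32\sqrt L$.
3. Using the threshold $2\sqrt{\log n}$, select columns outside $J$ by their normalized sums over $\widehat I$. Select among all rows by their normalized sums over those columns. Finally, select among all columns by their normalized sums over those rows. Output the last two sets.

**Theorem 3.** *Assume (2) and $\beta^2\le\sigma^2n$. The procedure uses $((1+\delta)^4+o(1))\,m_\star$ sums. It recovers $(K_1,K_2)$ with probability tending to one, uniformly over $(K_1,K_2)$.*

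When $\beta\le\sigma k$, all but $4n$ of these sums are single entries chosen in advance. By Theorem 1, arbitrary weights and full adaptivity do not improve the leading constant near the minimax scaling.

## 4 A computationally efficient procedure

Above the constant $1/e$, a bounded number of rounds of reweighted averaging discards most of the irrelevant rows and columns. Plain averaging over the survivors then finishes the task. The threshold and the recursion behind it are due to [8, 11]. We give a version that uses $O(n)$ sums in total.

**Theorem 4.** *Assume (2) and $\beta^2\ge(1/e+\varepsilon)\sigma^2n$. There is a polynomial-time procedure that uses at most $C(\varepsilon)n$ sums and recovers $(K_1,K_2)$ with probability tending to one, uniformly over $(K_1,K_2)$.*

For $k\ge n^{1/2+\varepsilon}$ and $\beta^2\asymp\sigma^2n$ we have $m_\star=k^{2+o(1)}$. Thus the constant $1/e$ in Theorem 2 cannot be increased.

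## 5 Discussion

Under (2), we have determined the number of linear statistics needed to localize a square bicluster throughout the subcritical range. The leading constant is established only near the minimax scaling, and elsewhere a factor $e^{O(\sqrt{\log n})}$ separates the bounds. In the supercritical range we give only an upper bound. Rectangular biclusters and unknown parameters are not treated.

The lower bounds concern access to the data, not running time. They do not decide whether a polynomial-time procedure that reads the whole matrix can be minimax optimal.

## 6 Appendix: Proofs of the main results

We take $\sigma=1$ and $n$ large. Matrix norms are Frobenius norms. Write $\mathbf A=\mu X+\boldsymbol\Delta$ with $X=ab^\top$, where $a,b$ are the indicator vectors of $K_1,K_2$. Put
$$\rho=k/n,\qquad L=\log(1/\rho)\ge\varepsilon\log n,\qquad\theta=\mu^2k=\beta^2/k,\qquad\lambda=\beta^2/n.$$

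In the lower bounds we may assume that the procedure is deterministic and that $m\le n^2$. By Gram–Schmidt we may also assume that the $W_t$ are orthonormal. Let $P_t$ be the orthogonal projection onto the span of $W_1,\dots,W_t$. It is determined by $y_1,\dots,y_{t-1}$.

Given the signal, $\xi_t=\langle W_t,\boldsymbol\Delta\rangle$ is standard normal and independent of the past. Hence, whenever $c_t$ is determined by the signal and $y_1,\dots,y_{t-1}$,
$$\mathbb E\exp\Big(\sum_tc_t\xi_t-\tfrac12\sum_tc_t^2\Big)=1,\qquad\mathbb P\Big(\sum_tc_t\xi_t>x,\ \sum_tc_t^2\le v\Big)\le e^{-x^2/(2v)} \tag{4}$$
for $x,v>0$. Stopped sums are covered by setting the later $c_t$ to zero.

### 6.1 Proof of Theorem 1

Let $\delta=\eta/10$ and $\gamma=\min(\varepsilon/4,c_0\delta^3)$, where $c_0$ is a small absolute constant. Set $\kappa=\varepsilon\gamma$ and $c=\kappa/10$, and define
$$h=4L/\mu^2,\qquad B=(1-3\delta)^2h^2,\qquad\ell=\lceil k\rho^\gamma\rceil,\qquad u_0=\lceil k\rho^{2\gamma}\rceil.$$
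Since $\theta\le n^c$, we have $\mu<1$ and $m_\star=h^2/\rho^2$. Moreover,
$$h\ge kn^{-\kappa/10},\qquad u_0\ge n^{\varepsilon/2},\qquad\mu^2\ell\le2n^{-0.9\kappa},\qquad B-\rho^2m\ge\delta h^2. \tag{5}$$

**The stopped experiment.** List the elements of $K_1$ and of $K_2$ in uniformly random order, as $\omega=(i_1,\dots,i_k;j_1,\dots,j_k)$. Let $\pi$ be the law of $\omega$, and call its $2k$ positions *labels*. For a set $T$ of labels, let $a_T,b_T$ be the indicator vectors of the rows and columns listed in $\omega_T$, and let $X_T=a_Tb_T^\top$. Let $S$ consist of the first $\ell$ row labels and the first $\ell$ column labels.

Let $\tau$ be the first $t\le m$ with $\|P_tX\|^2>B$, and let $\tau=m+1$ if there is none. The stopped observation is
$$\mathcal Y=(\tau,y_1,\dots,y_{\tau-1}).$$
It determines $P_{\min(\tau,m)}$, as well as $P:=P_{\tau-1}$ and $P\mathbf A$. Note that $\|PX\|^2\le B$. For a matrix $M$ put
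$$F(M)=e^{\mu\langle P\mathbf A,M\rangle-\mu^2\|PM\|^2/2},\qquad\mathcal E(M)=e^{\mu\langle P\boldsymbol\Delta,M\rangle-\mu^2\|PM\|^2/2}.$$
By (4), $\mathbb E[\mathcal E(M)\mid\omega]=1$ for every fixed $M$.

Let $\mathcal Q$ be the measure on pairs $(t,y_1,\dots,y_{t-1})$ that is standard Gaussian for each $t\in[m+1]$. Its total mass is $m+1$. Under a parameter $\omega'$ with matrix $X'$, the density of $\mathcal Y$ with respect to $\mathcal Q$ is
$$w(\omega')=F(X')\,\mathbf 1\{X'\text{ gives the stopping time }\tau\text{ for the observed queries}\}.$$
The density of $\mathcal Y$ given only $\omega'_T$ is $w_T(\omega')=\mathbb E_\pi[w\mid\omega'_T]$. We omit the argument when it is the true $\omega$.

Call $\omega'$ **$(T,x)$-spread** if
$$w_{T\cup U}(\omega')\le e^{x+(1-\delta)L|U|}\,w_T(\omega')\quad\text{for all label sets }U\text{ disjoint from }T.$$
This is a posterior version of the spread condition (see [17]). The maximal-set device used below to obtain it is borrowed from [9].

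**Lemma 5.** *Fix $\mathcal Y$, $\omega_T$ and $x\ge u_0$. Let $\mathcal B$ be a set of $(T,x)$-spread parameters that agree with $\omega$ on $T$, and suppose it has posterior probability at least $e^{-x}$ given $(\mathcal Y,\omega_T)$. Draw $\omega',\omega''$ independently from this posterior conditioned on $\mathcal B$. Let $s$ count their common rows and columns outside $\omega_T$. Then, with $d=7x/(\delta L)$,*
$$\mathbb Es^2\le d^2,\qquad\|\mathbb E(X'-X_T)\|^2\le|T|d+d^2.$$

**Step 1: the posterior is diffuse.** Let $s$ now count the common rows and columns, outside $\omega_S$, of two independent draws from the posterior given $(\mathcal Y,\omega_S)$. We prove that
$$\mathbb Es^2=O(u_0^2). \tag{6}$$

Fix a label set $U$ disjoint from $S$, of size $u\ge u_0$. Put
$$T=S\cup U,\quad x=3\gamma Lu,\quad d=\frac{21\gamma u}\delta,\quad D^2=|T|d+d^2,\quad\Xi=X_T-X_S,$$
and write $V=X-X_T$ and $V'=X'-X_T$. Let $\mathcal S$ be the set of $(T,0)$-spread parameters that agree with $\omega$ on $T$. Let $\widehat V$ be the posterior mean of $V'$ conditioned on $\mathcal S$, or zero if $\mathcal S$ has posterior probability zero. Let $G=P(\Xi+\widehat V)$. The objects $\mathcal S$, $\widehat V$ and $G$ are determined by $(\mathcal Y,\omega_T)$.

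Each of the following statements fails with probability at most $e^{-x}$.

- (a) If $\omega\in\mathcal S$, then $\mathcal S$ has posterior probability at least $e^{-x}$ given $(\mathcal Y,\omega_T)$.
- (b) If $\omega\in\mathcal S$, then $\langle V,G\rangle\le D\|G\|$.
- (c) $\mathbb E_\pi[\mathcal E(V')\mid\omega'_T=\omega_T]\le e^x$.
- (d) $\langle P\boldsymbol\Delta,\Xi\rangle\le\|\Xi\|\sqrt{2x}$.
- (e) $w_T\le e^xw$.

Statement (a) holds because $\omega$ is itself a draw from the posterior. For (b), if the set $\{\omega'\in\mathcal S:\langle V',G\rangle>D\|G\|\}$ had posterior probability at least $e^{-x}$, the mean of $V'$ over it would have norm greater than $D$, contradicting Lemma 5. Statement (d) follows from (4). Statements (c) and (e) follow from Markov's inequality, using $\mathbb E[w_T/w\mid\omega]\le\int w_T\,d\mathcal Q=1$ for (e).

Since $\binom{2k}ue^{-x}\le(2e\rho^\gamma)^u$, statements (a)–(e) hold for all such $U$ at once with probability $1-O(2^{-u_0})$. With probability $1-O(n^{-8})$ we also have
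$$w_S\ge n^{-10}\big(1+F(X_S)\big),\qquad\log w\le(1+o(1))\mu^2B/2. \tag{7}$$
The first bound holds because $w_S$ is the density of $\mathcal Y$ given $\omega_S$, while $\int(1+F(X_S))\,d\mathcal Q=2(m+1)$. The second follows from (4), because $\log w=\mu\langle P\boldsymbol\Delta,X\rangle+\mu^2\|PX\|^2/2$ and $\mu^2B/\log n\to\infty$.

Assume all these events. Choose $U$ to maximize $\log w_{S\cup U}-(1-\delta)L|U|$ over all label sets disjoint from $S$, and keep the notation above. By maximality $\omega$ is $(T,0)$-spread, and
$$(1-\delta)Lu\le\log w_T-\log w_S. \tag{8}$$
Suppose that $u\ge u_0$. We bound the right side in two ways.

First, (e), (7) and $\mu^2h=4L$ give
$$(1-\delta)Lu\le x+(2+o(1))(1-3\delta)^2hL+10\log n.$$
As $3\gamma\le\delta$, this implies $u\le2(1-3\delta)h$, that is,
$$\mu^2u\le8(1-3\delta)L. \tag{9}$$

Second, expanding the definitions gives the identities
$$F(X')=F(X_T)\,\mathcal E(V')\,e^{\mu^2\langle V,PV'\rangle},$$
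$$\log\frac{F(X_T)}{F(X_S)}=\mu\langle P\boldsymbol\Delta,\Xi\rangle+\frac{\mu^2}2\|P\Xi\|^2+\mu^2\langle V,P\Xi\rangle.$$
Let $Z=\mathbb E_\pi[w(\omega')\mathbf 1_{\mathcal S}\mid\omega'_T=\omega_T]$. By (a), $w_T\le e^xZ$. By Jensen's inequality, the first identity and (c),
$$Z\,e^{-\mu^2\langle V,P\widehat V\rangle}\le\mathbb E_\pi\big[w(\omega')\mathbf 1_{\mathcal S}\,e^{-\mu^2\langle V,PV'\rangle}\mid\omega'_T=\omega_T\big]\le F(X_T)e^x.$$
By (a) and Lemma 5, $\|G\|\le\|\Xi\|+D$. Combining these facts with the second identity, (b), (d), (7) and (8), we obtain
$$(1-\delta)Lu\le\frac{\mu^2}2\|\Xi\|^2+\mu\|\Xi\|\sqrt{2x}+\mu^2D(\|\Xi\|+D)+2x+10\log n. \tag{10}$$
Now $\|\Xi\|^2\le\ell u+u^2/4$ and $d\le u$. Hence (5) and (9) give
$$\mu^2\|\Xi\|^2\le(2(1-3\delta)+o(1))Lu,\qquad\mu^2D^2\le400(\gamma/\delta)Lu.$$
The right side of (10) is therefore at most $(1-3\delta+C\sqrt{\gamma/\delta}+o(1))Lu$ for an absolute constant $C$. This is a contradiction when $c_0$ is small.

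So $u<u_0$. Since $w_T\le n^uw_S$, maximality now shows that $\omega$ is $(S,u_0\log n)$-spread. This has probability $1-O(n^{-8})$, so the posterior probability $p$ of the set of such parameters, given $(\mathcal Y,\omega_S)$, satisfies $\mathbb E(1-p)=O(n^{-8})$. When $p\ge1/2$ and both draws fall in this set, apply Lemma 5 with $x=u_0\log n$. Otherwise use $s\le2k$. This proves (6).

**Step 2: no subspace captures extra signal.** We show that every orthogonal projection $\Pi$ on $\mathbb R^{n\times n}$ determined by $\mathcal Y$ satisfies
$$\mathbb E\|\Pi X\|^2\le\rho^2\,\mathbb E\operatorname{rank}\Pi+k^2n^{-0.4\kappa}. \tag{11}$$
For $r,r'\in\{1,2\}$ put $q_{rr'}=\mathbb E\langle\Pi(e_{i_1}e_{j_1}^\top),e_{i_r}e_{j_{r'}}^\top\rangle$. The law of $(\omega,\mathcal Y)$ is invariant under permutations of the row labels and of the column labels. Hence
$$\mathbb E\|\Pi X\|^2=k^2\big[q_{11}+(k-1)(q_{12}+q_{21})+(k-1)^2q_{22}\big]. \tag{12}$$

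The squared norm of a posterior mean is the expected inner product of two independent posterior draws. Conditioning on $(\mathcal Y,\omega_S)$ therefore gives
$$\ell(k-\ell)q_{12}=\mathbb E\langle\Pi(e_{i_1}b_S^\top),e_{i_1}(b-b_S)^\top\rangle\le\sqrt{\ell\,\mathbb Es},$$
$$\ell^2(k-\ell)^2q_{22}=\mathbb E\langle\Pi X_S,(a-a_S)(b-b_S)^\top\rangle\le\ell\sqrt{\mathbb Es^2}.$$
By (6) and symmetry, each of $kq_{12}$, $kq_{21}$ and $k^2q_{22}$ is at most $O(\sqrt{u_0/\ell})=O(n^{-\kappa/2})$.

To bound $q_{11}$, let $\widehat X=\mathbb E[X\mid\mathcal Y,\omega_S]$. We have $F(X')=\mathcal E(X')e^{\mu^2\langle X,PX'\rangle}$, so the same use of Jensen's inequality as in Step 1 gives
$$\log w_S\le\log\mathbb E_\pi[\mathcal E(X')\mid\omega'_S=\omega_S]+\mu^2\langle X,P\widehat X\rangle.$$
The first term on the right has nonpositive expectation. Thus
$$\mathbb E\log w_S\le\mu^2\,\mathbb E\|\widehat X\|^2\le\mu^2\,\mathbb E(\ell+s)^2=O(\mu^2\ell^2).$$
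Also $\mathbb E\log w_\emptyset\ge-\log(m+1)$, since $\mathcal Q$ has mass $m+1$. The mutual information $I(\omega_S;\mathcal Y)=\mathbb E\log(w_S/w_\emptyset)$ is therefore $O(\mu^2\ell^2+\log n)$. Subadditivity of conditional entropy over the $\ell$ pairs $(i_r,j_r)$ yields
$$I\big((i_1,j_1);\mathcal Y\big)\le\frac{I(\omega_S;\mathcal Y)}\ell+2\log\frac n{n-\ell}=O(n^{-0.9\kappa}).$$
The quantity $\|\Pi(e_ie_j^\top)\|^2$ lies in $[0,1]$, and its average over all $(i,j)$ is $\operatorname{rank}\Pi/n^2$. By Pinsker's inequality,
$$q_{11}\le\mathbb E\operatorname{rank}\Pi/n^2+O(n^{-0.45\kappa}).$$
Substituting in (12) proves (11).

**Step 3: the experiment is not stopped.** Take $\Pi=P_\tau$ when $\tau\le m$, and $\Pi=0$ otherwise. Then (11) gives
$$(B-\rho^2m)\,\mathbb P(\tau\le m)\le k^2n^{-0.4\kappa},$$
so $\mathbb P(\tau\le m)\to0$ by (5). On the event $\tau=m+1$ the output is a function of $\mathcal Y$. Therefore
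$$\mathbb E\big[|\widehat K_2\cap K_2|\,\mathbf 1\{\tau>m\}\big]\le\sqrt k\;\mathbb E\big\|\mathbb E[b\mid\mathcal Y,\omega_S]\big\|\le\sqrt{k(\ell+\mathbb Es)}=o(k).$$
The same bound holds for the rows. ∎

### 6.2 Proof of Theorem 2

Choose $\delta=\delta(\varepsilon)>0$ with $\sqrt{e\lambda}\le1-5\delta$, and put
$$\Gamma=e^{10\sqrt{\log n}},\qquad N=\frac{\max(1,\mu^{-2})}{\rho\Gamma^2},\qquad m_1=\frac N{\mu^2\rho\Gamma^2}.$$
Then $N\to\infty$ and $N\le n/\Gamma^2$. Since $m_\star\le64L^2\Gamma^4m_1$, the procedure uses at most $m_1/2$ sums. Since $\mu^2\rho=\lambda/k\le n^{-\varepsilon}$, we also have $N+1\le m_1/2$.

Extend the procedure by summing each of the first $\lfloor N\rfloor+1$ rows over $\widehat K_2$. From now on, $m\le m_1$ denotes the length of the extended procedure.

Row $i$ is **heavy** at time $t$ if $\mu\|P_t(e_ib^\top)\|>1$. Column $j$ is heavy at time $t$ if $\mu\|P_t(ae_j^\top)\|>1$. Let $\tau_r$ be the first time at which more than $N$ rows are heavy, or $\infty$ if there is none. Define $\tau_c$ in the same way for columns. We will prove that
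$$\mathbb P\big(\tau_r\le\min(\tau_c,m)\big)\to0. \tag{13}$$
The proof uses only $m\le m_1$, so it also applies with rows and columns exchanged. Hence $\min(\tau_r,\tau_c)>m$ with probability tending to one.

If $|\widehat K_2\cap K_2|>k/\sqrt\theta$, the added sums make more than $N$ rows heavy. Since $\theta\to\infty$, it follows that $\mathbb E|\widehat K_2\cap K_2|=o(k)$. The bound for $\widehat K_1$ is symmetric, so it remains to prove (13).

**Adding one column.** We use a leave-one-out identity of the kind familiar from the cavity and Stein–Chen methods. Fix $a$, and let $\mathbb E_l$ denote expectation when $b$ is the indicator of a uniform set $K_2$ of size $l\le k$.

Let $t_*=\min(\tau_c-1,m)$. Since $\tau_c$ does not involve $b$, and $P_t$ is known before $y_t$, this is a stopping time for the responses. The responses up to $t_*$ determine $P_*=P_{\min(\tau_c,m)}$. They also determine the set $H$ of columns that are heavy at time $t_*$, and $|H|\le N$.

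Put $c_{tj}=\mu\langle W_t,ae_j^\top\rangle$. For $j\notin K_2$, the likelihood ratio of $b+e_j$ to $b$ for these responses is
$$R_j=\exp\sum_{t\le t_*}\big(c_{tj}\xi_t-c_{tj}^2/2\big).$$
For any bounded $f$ that may also depend on these responses,
$$\mathbb E_l\sum_{j\in K_2}f(b,j)=\frac l{n-l+1}\,\mathbb E_{l-1}\sum_{j\notin K_2}R_j\,f(b+e_j,j). \tag{14}$$

**Lemma 6.** *Let $R=(R_j)_{j\notin K_2\cup H}$. For every fixed $b$, we have $\mathbb E\|R\|^2\le en$. With probability at least $1-n^{-48}$, we have $\|R\|_\infty\le\Gamma$ and $\|R\|\le(1+\delta)\sqrt{en}$.*

**Few heavy columns belong to the bicluster.** Let $\mathcal G$ be the event $|K_2\cap H|\le\delta^2/\mu^2$. Let $t_j$ be the first time column $j$ is heavy, or $m+1$ if there is none. Whether $j\in H$ is determined by the responses before $t_j$.

Their likelihood ratio $R_j^-$ satisfies $\sum_{t<t_j}c_{tj}^2\le1$. By (4), $\mathbb E(R_j^-)^2\le e$ and $\mathbb P(R_j^->\Gamma)\le n^{-50}$. Applying (14) with $R_j^-$ in place of $R_j$ gives
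$$\mathbb E_k|K_2\cap H|\le2\rho(\Gamma N+1)\le3\max(1,\mu^{-2})/\Gamma.$$
Outside $\mathcal G$, the integer $|K_2\cap H|$ is at least $\delta^2\max(1,\mu^{-2})$. Hence $\mathbb P_k(\mathcal G^c)\le3/(\delta^2\Gamma)$.

**A contraction.** Define linear maps $B_iv=\mu P_*(e_iv^\top)$, each of operator norm at most $\mu$. With $r=1-\delta$, put
$$\Phi(v)=\tfrac12\sum_i(\|B_iv\|-r)_+^2,\qquad\Psi(v)=\sum_i(\|B_iv\|-r)_+.$$
The function $z\mapsto\frac12(\|z\|-r)_+^2$ is half the squared distance to a ball. Its gradient is $(\|z\|-r)_+z/\|z\|$, which is 1-Lipschitz. Therefore
$$\|\nabla\Phi(v)\|\le\mu\Psi(v),\qquad\langle\nabla\Phi(v),v\rangle\ge r\Psi(v),\qquad\partial_j\Phi(v+e_j)\le\partial_j\Phi(v)+d_j, \tag{15}$$
where $d_j=\sum_i\|B_ie_j\|^2$. Note that $\sum_jd_j=\mu^2\operatorname{rank}P_*\le\mu^2m$.

Let $U_l=\mathbb E_l[\mathbf 1_{\mathcal G}\Psi(b)]$. On $\mathcal G$, the coordinates in $H$ contribute at most $\delta\Psi(b)$ to $\langle\nabla\Phi(b),b\rangle$, by Cauchy–Schwarz. Adding a column outside $H$ to $K_2$ does not change $\mathcal G$. So (14) and (15) give
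$$
\begin{aligned}
(1-2\delta)U_l&\le\mathbb E_l\Big[\mathbf 1_{\mathcal G}\sum_{j\in K_2\setminus H}\partial_j\Phi(b)\Big]\\
&\le\frac k{n-k}\,\mathbb E_{l-1}\Big[\mathbf 1_{\mathcal G}\big(\mu\Psi(b)\|R\|+\mu^2m\|R\|_\infty\big)\Big].
\end{aligned}
$$
Both $\mu\Psi(b)$ and $\mu^2m$ are at most $n^3$. By Cauchy–Schwarz, the exceptional event in Lemma 6 thus contributes at most 1. Moreover,
$$\frac k{n-k}\,\mu(1+\delta)\sqrt{en}=(1+\delta+o(1))\sqrt{e\lambda}\le1-3\delta.$$
We conclude that
$$(1-2\delta)U_l\le(1-3\delta)U_{l-1}+2\rho\Gamma\mu^2m+1.$$
Since $U_0=0$ and $\rho\Gamma\mu^2m\le N/\Gamma$, induction gives $U_k\le(2N/\Gamma+1)/\delta$.

On the event in (13) we have $\Psi(b)>\delta N$. Its probability is therefore at most $\mathbb P_k(\mathcal G^c)+U_k/(\delta N)$, which tends to zero. ∎

### 6.3 Proof of Theorem 3

The procedure uses at most $N^2+4n$ sums. Here $N=((1+\delta)^2+o(1))\sqrt{m_\star}$ and $m_\star\ge16L^2n$, which gives the stated count. By (2), $2h\le k/3$ and $gN\le n$. Each event below has probability tending to one.

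The numbers $|I\cap K_1|$ and $|J\cap K_2|$ are hypergeometric with mean $(1+\delta+o(1))h\to\infty$, so both lie in $[h,2h]$. If $g\ge2$, the expected number of groups with two members of the bicluster is $O(Ng^2\rho^2)=O(Ln^{-1/2})$, so there are none. The pooled matrix is then standard Gaussian noise plus a block of height $\nu=\mu/g$, with between $h$ and $2h$ rows and columns.

Consider an $h\times h$ candidate with fractions $\alpha,\alpha'$ of its rows and columns in that block, and put $z=1-\alpha\alpha'$. We have $\binom Nv\le(N/h)^ve^h$, $N/h\le2/\rho$ and $2-\alpha-\alpha'\le2z$. So there are at most $e^{2zhL+O(h)}$ such candidates.

By a union bound, for all candidates simultaneously, the noise summed outside the block is at most $2zh^{3/2}\sqrt L+O(h^{3/2})$. The noise summed inside the block is $O(h^{3/2})$ in absolute value, since the block has at most $2^{4h}$ subrectangles. Comparing the maximizer with a candidate contained in the block gives
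$$\nu zh^2\le2zh^{3/2}\sqrt L+O(h^{3/2}).$$
Since $\nu\sqrt h\ge2\sqrt{(1+\delta)L}$, it follows that $z=o(1)$. Thus $\widehat J$ contains $(1-o(1))h$ members of $K_2$.

Step 2 uses entries that have not been read. The normalized sum of a row in $K_1\setminus I$ has mean $(1-o(1))\mu\sqrt{h/g}\ge2\sqrt L$, so the row is kept with probability at least $1-e^{-L/8}$. A row outside $K_1$ is kept with probability at most $e^{-9L/8}=o(\rho)$. Hence $\widehat I$ differs from $K_1\setminus I$ in $o(k)$ rows.

Both $K_1\setminus I$ and $K_2\setminus J$ have at least $2k/3$ elements. The first selection in Step 3 again uses unread entries. Each column of $K_2\setminus J$ has mean at least $(1-o(1))\sqrt{2\theta/3}\ge4\sqrt{\log n}$, so a union bound shows that exactly $K_2\setminus J$ is selected.

The same union bound applies to sums over the sets $K_2\setminus J$ and $K_1$, which do not depend on the noise. The last two selections therefore return $K_1$ and $K_2$. ∎

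### 6.4 Proof of Theorem 4

We use Gaussian cloning, as in [4]. Apply an orthogonal transformation to the list formed by $\mathbf A$ and finitely many independent noise matrices. This produces independent copies of model (1), with the same bicluster and with any prescribed values $\lambda_q$ of $\beta^2/n$ that total at most $\lambda$. A sum of a copy costs one sum of $\mathbf A$. We take $\lambda_0=1/e+\varepsilon/2$ and $\lambda_q=\varepsilon2^{-q-1}$ for $q\ge1$.

**Reweighted averaging.** Fix a small constant $\zeta>0$. Using copy 0, which we write as $\mathbf A=\mu ab^\top+\boldsymbol\Delta$, we find sets $I_0,J_0$ of size at most $\zeta n$ that contain at least $3k/4$ members of $K_1,K_2$, respectively.

Let $s_0=0$ and $s_{r+1}=\lambda_0e^{s_r}$. Since $\lambda_0>1/e$, this sequence increases to infinity. For $r\ge1$ put
$$c_r=\sqrt{s_r-s_{r-1}},\qquad\Lambda_r(z)=\exp\sum_{q\le r}\big(c_qz_q-c_q^2/2\big),\qquad f_r=\frac{\sqrt{\lambda_0}}{c_r}\big(\Lambda_{r-1}-\Lambda_{r-2}\big),$$
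with $\Lambda_0=1$ and $\Lambda_{-1}=0$. For standard Gaussian $z$, the sequence $\Lambda_r$ is a martingale with second moment $e^{s_r}$. Hence the $f_r$ are orthonormal. If instead each $z_q$ has mean $c_q$, a change of measure gives $\mathbb Ef_r=c_r/\sqrt{\lambda_0}$.

In each round, every row and every column receives one score. In round $r$, apply $f_r/\sqrt n$ to the earlier scores of each column, and orthonormalize the resulting vector against $x_1,\dots,x_{r-1}$ to get $x_r$. Obtain $x'_r$ from the row scores in the same way. The new row scores are
$$z_r=(\mathrm{Id}-\Pi')\mathbf Ax_r+\Pi'\tilde g,$$
where $\Pi'$ projects onto the span of $x'_1,\dots,x'_{r-1}$ and $\tilde g$ is a fresh standard Gaussian vector. The column scores $z'_r$ are then formed likewise from $\mathbf A^\top x'_r$, using the projection onto the span of $x_1,\dots,x_r$.

The retained part of each product is orthogonal to all earlier queries. By Gaussian conditioning [2, 3],
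$$z_r=\mu\langle b,x_r\rangle(a-\Pi'a)+g_r,$$
and similarly for $z'_r$, where $g_1,g'_1,g_2,\dots$ are independent standard Gaussian vectors.

Write $\approx$ for equality up to $n^{-\Omega(1)}$ in every coordinate, with probability tending to one. We claim that $z_r\approx c_ra+g_r$ and $z'_r\approx c_rb+g'_r$ for each fixed $r$. Suppose this holds for the earlier rounds. For $q\le r$, let $\phi_q$ be the vector obtained by applying $f_q$ to the ideal column scores $c_1b+g'_1,c_2b+g'_2,\dots$.

The scores are $O(\sqrt{\log n})$, and on that range $f_q$ and its gradient are $n^{o(1)}$. By Chebyshev's inequality and $\rho\le n^{-\varepsilon}$, the Gram matrix of the vectors $\phi_q/\sqrt n$ is $\approx\mathrm{Id}$. It follows that $\sqrt n\,x_r\approx\phi_r$. A second application of Chebyshev's inequality gives
$$\mu\langle b,x_r\rangle\approx\frac{\sqrt{\lambda_0}}k\sum_{j\in K_2}\phi_{r,j}\approx c_r.$$
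Since $\|x'_q\|_\infty\le n^{-1/2+o(1)}$, we also have $\|\Pi'a\|_\infty\le\rho n^{o(1)}$. This proves the claim for $z_r$, and the argument for $z'_r$ is the same.

Thus $\sum_{q\le r}c_qz_q/\sqrt{s_r}$ is $\approx\sqrt{s_r}\,a$ plus a standard Gaussian vector. For a large enough constant $r$, thresholding it at $\sqrt{s_r}/2$ gives $I_0$. The column scores give $J_0$. This stage uses $2rn$ sums.

**Pruning.** Put $t_q^2=\varepsilon2^{q-7}/\zeta$, and choose $\zeta$ so that $e^{-t_q^2/2}\le2^{-q-4}$ for all $q\ge1$. Let $Q$ be the first index with $t_Q^2\ge4\log n$, so that $2^Q=O(\log n)$. For $1\le q<Q$, let $I_q$ consist of the rows of $I_{q-1}$ whose normalized sum over $J_{q-1}$ in copy $q$ exceeds $t_q$. Define $J_q$ symmetrically.

We maintain that $I_q$ and $J_q$ have size at most $\zeta n4^{-q}$, and that each contains at least $(1/2+2^{-q-2})k$ members of the bicluster. Given this for $q-1$, the normalized sum of a bicluster row has mean at least
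$$\frac{\sqrt{\lambda_qn}/2}{\sqrt{\zeta n4^{1-q}}}=2t_q.$$
Rows are therefore misclassified independently, each with probability at most $2^{-q-4}$. The same holds for columns. Hoeffding's inequality and $k=o(n4^{-Q})$ give the assertion for $q$, except with probability $e^{-n^{\Omega(1)}}$.

In round $Q$, apply the test to all rows and all columns. Each is misclassified with probability at most $n^{-2}$, so the output is $(K_1,K_2)$ with probability tending to one. The pruning rounds use at most $2n+2\zeta n\sum_{q\ge0}4^{-q}=O(n)$ sums, where we abort if a size bound fails. ∎

## 7 Appendix: Technical proofs

### 7.1 Proof of Lemma 5

Let $U$ be a set of $v$ labels outside $T$. The posterior probability of a given value of $\omega'_U$ is its conditional prior probability, which is at most $(2/n)^v$, multiplied by $w_{T\cup U}(\omega')/w_T(\omega')$. After conditioning on $\mathcal B$, only values taken by spread parameters remain. Each of them therefore has probability at most
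$$e^{2x}(2/n)^v\rho^{-(1-\delta)v}.$$

Fix $\omega''$. If $s\ge v$, then some $v$ labels of $\omega'$ outside $T$ take values among the rows or columns of $\omega''$. Thus
$$\mathbb P(s\ge v)\le\binom{2k}vk^ve^{2x}(2/n)^v\rho^{-(1-\delta)v}\le e^{2x}\Big(\frac{4ek\rho^\delta}v\Big)^v.$$
Take $v=\lceil6x/(\delta L)\rceil$. Since $x\ge k\rho^{2\gamma}$ and $2\gamma<\delta/2$, we have $v\ge4ek\rho^{\delta/2}$. So $\mathbb P(s\ge v)\le e^{2x-\delta Lv/2}\le e^{-x}$, and
$$\mathbb Es^2\le v^2+4k^2e^{-x}\le d^2.$$

Finally, $\langle X'-X_T,X''-X_T\rangle$ counts the entries common to $X'$ and $X''$ that lie outside $X_T$. This number is at most $|T|s+s^2$. Taking expectations gives the second bound. ∎

### 7.2 Proof of Lemma 6

Put
$$C_{jj'}=\sum_{t\le t_*}c_{tj}c_{tj'}=\mu^2\langle P_{t_*}(ae_j^\top),ae_{j'}^\top\rangle.$$
Then $0\preceq C\preceq\theta\,\mathrm{Id}$, and $C_{jj}\le1$ for $j\notin H$. By (4), $\mathbb E[R_j^2\mathbf 1\{j\notin H\}]\le e$ and $\mathbb P(R_j>\Gamma,\ j\notin H)\le n^{-50}$. This gives the bounds on $\mathbb E\|R\|^2$ and $\|R\|_\infty$.

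Let $p=\lceil\log^2n\rceil$. Call $j$ and $j'$ *linked* if $j=j'$ or $|C_{jj'}|>p^{-2}$. For $j\notin H$ we have $\sum_{j'}C_{jj'}^2\le\theta C_{jj}\le\theta$, so $j$ is linked to at most $\theta p^4+1$ columns.

Let $\Sigma$ be the sum of $\prod_{j\in J}R_j^2$ over all ordered $p$-tuples $J$ of pairwise unlinked columns outside $K_2\cup H$. For any tuple of distinct columns,
$$\prod_{j\in J}R_j^2=M_J\exp\Big(\sum_{j\in J}C_{jj}+2\sum_{j\ne j'\in J}C_{jj'}\Big),$$
where $M_J$ is the mean-one variable in (4) with $c_t=2\sum_{j\in J}c_{tj}\mathbf 1\{t\le t_*\}$. For the tuples counted in $\Sigma$, the exponential is at most $e^{p+2}$. Hence $\mathbb E\Sigma\le e^2(en)^p$.

When $\|R\|_\infty\le\Gamma$, choosing the entries of a tuple one at a time gives
$$\Sigma\ge\big(\|R\|^2-p(\theta p^4+1)\Gamma^2\big)_+^p.$$
The subtracted term is $o(n)$, because $\theta=\lambda n/k\le n^{1-\varepsilon}$. By Markov's inequality,
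$$\mathbb P\big(\|R\|^2>(1+\delta)^2en,\ \|R\|_\infty\le\Gamma\big)\le e^2(1+\delta)^{-p},$$
which is smaller than any fixed power of $1/n$. ∎
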